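# Alternating projections and the forward error in semi-definite feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the iterates of alternating projections between two intersecting, closed, convex, semi-algebraic sets reveal their own distance to the intersection. An estimate built from step lengths and angles has relative error at most $\delta$, except while that distance lies in one of at most $C\delta^{-18}$ dyadic intervals. For semi-definite problems, $C$ depends only on the order of the matrices, and not on the data or the starting point. In particular, the estimate is asymptotically exact on every run that does not terminate. We also determine the asymptotic accuracy of a lower bound of Drusvyatskiy, Li and Wolkowicz. It falls short by a rational factor, which is at most $2^d$ for a feasible semi-definite problem of singularity degree $d$. Already for polyhedra in the plane, no estimate computed from the iterates can avoid exceptional intervals.

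**Key words:** Forward error, a posteriori estimates, error bounds, alternating projections, singularity degree, semi-algebraic sets

**AMS Subject Classification:** 90C22, 90C25, 65K10, 14P10

## 1 Introduction

Let $\mathcal V$ be an affine subspace of symmetric matrices that meets the positive semi-definite cone $\mathcal S^n_+$. An approximate solution of
$$X\in\mathcal V\cap\mathcal S^n_+$$
has a *backward error*, the sum of its distances to the two sets, and a *forward error*, its distance to their intersection. Only the first is easy to compute. Sturm [14] proved that, on bounded sets, the forward error is at most a multiple of the backward error raised to the power $2^{-d}$, where $d$ is the singularity degree. See [10] for recent refinements.

A user typically knows neither $d$ nor the multiple. Pataki [12] reports gaps of seven orders of magnitude between the two errors in small problems. Sremac, Woerdeman and Wolkowicz [13] call the forward error unmeasurable, and bound it from below along central paths.

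Drusvyatskiy, Li and Wolkowicz [7] combined Sturm's theorem with [2] to bound the convergence rate of alternating projections. They also found a computable lower bound on the forward error $e_k$ of the $k$-th iterate [7, Theorem 4.1]. If $r_k$ is the length of the next step and $\theta_k$ is the angle of the path at that iterate, then
$$e_k\ \ge\ \sigma_k:=\frac{r_k}{\sin\theta_k}.$$
They used this *sine bound* to test Sturm's exponent numerically. They did not determine how close it is to $e_k$.

We answer this question for all intersecting, closed, convex, semi-algebraic sets. Let $\gamma_k$ be the slope of $\log\sigma$ against $\log r$ over the most recent halving of $r$. Our main result, Theorem 4.4, states that
$$(1-\delta)\,e_k\ \le\ \frac{\sigma_k}{\gamma_k}\ \le\ (1+\delta)\,e_k,$$
unless $e_k$ lies in one of at most $C\delta^{-18}$ intervals $[2^j,2^{j+1})$. Under the same condition, an explicit extrapolation locates the limit of the iterates to within $\delta e_k$. The constant $C$ depends only on the dimension and on the number and degrees of the defining polynomials. No condition number or constraint qualification enters. We do not compute $C$, and a run may spend many iterations in an exceptional interval.

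On a run that does not terminate, it follows that $e_k/\sigma_k$ converges to a rational number $q\ge1$, and that
$$e_k\ \sim\ \frac{k\,r_k\sin\theta_k}{k\sin^2\theta_k-1}.$$
Here $k$ counts single projections. For semi-definite problems $q\le2^d$. Thus the singularity degree, which appears in the exponent of Sturm's bound, asymptotically costs the sine bound only a constant factor.

Ochiai, Sekiguchi and Waki [11] found exact rates of alternating projections for certain semi-definite problems by explicit calculation. Our method is closer to that of Kurdyka, Mostowski and Parusiński [9]. They attach a characteristic exponent $l$ to a trajectory of the gradient of an analytic function $f$, and control the trajectory through $f/|x|^l$; see also [3]. We borrow this idea. We also borrow the idea of bounding the length of a trajectory by that of a semi-algebraic curve, as in [5]. The present problem requires, in addition, estimates at individual iterates and a bound on the exceptions that is uniform in the data. Extrapolated projection steps go back to [8], and our division by $\gamma_k$ is analogous to the classical correction of Newton's method at a multiple root.

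Section 2 introduces the estimate and treats the fast part of a run, using convexity alone. Section 3 contains the semi-algebraic geometry. Section 4 treats the slow part and proves the main theorem. Section 5 returns to Sturm's bound and shows why the exceptions are needed.

## 2 The sine bound and its correction

Let $A$ and $B$ be nonempty closed convex subsets of a Euclidean space $\mathbf E$, and put $S:=A\cap B$. A *run* is a sequence with
$$x_0\in A,\qquad x_{k+1}=\operatorname{proj}_B(x_k)\ \ (k\text{ even}),\qquad x_{k+1}=\operatorname{proj}_A(x_k)\ \ (k\text{ odd}),$$
no member of which lies in $S$. Put
$$n_k:=x_k-x_{k+1},\qquad r_k:=|n_k|,\qquad w_k:=n_{k-1}+n_k=x_{k-1}-x_{k+1},\qquad s_k:=|w_k|.$$
Let $\theta_k$ be the angle between $x_{k-1}-x_k$ and $x_{k+1}-x_k$. The vector $n_k$ is normal at $x_{k+1}$ to the set containing $x_{k+1}$.

**Lemma 2.1 (Consecutive steps).** *For $k\ge1$,*
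$$\langle n_k,w_k\rangle\le0,\qquad r_k\le r_{k-1}\cos\theta_k,\qquad s_k^2\le r_{k-1}^2-r_k^2 .$$
*For $k\ge2$,*
$$s_k\le s_{k-1},\qquad |\langle n_k,w_k\rangle|\le s_ks_{k-1},\qquad r_{k-1}^2-r_k^2\le s_{k-1}^2 .$$

*Proof.* The points $x_{k-1}$ and $x_{k+1}$ lie in the same set. Hence $\langle n_k,w_k\rangle\le0$ and, for $k\ge2$, $\langle n_{k-2},w_k\rangle\ge0$. In the latter case
$$0\le-\langle n_k,w_k\rangle\le\langle n_{k-2}-n_k,w_k\rangle=\langle w_{k-1}-w_k,w_k\rangle\le s_k(s_{k-1}-s_k).$$
All claims now follow from the identities
$$r_{k-1}r_k\cos\theta_k=r_k^2-\langle n_k,w_k\rangle,\qquad r_{k-1}^2-r_k^2=s_k^2-2\langle n_k,w_k\rangle.\qquad\square$$

From now on we assume $S\neq\emptyset$, except in Corollary 5.2. The run then converges to a point $\bar x\in S$, and the forward error $e_k:=\operatorname{dist}(x_k,S)$ satisfies
$$e_k\le|x_k-\bar x|\le2e_k;\tag{2.1}$$
see [1]. For every $z\in S$, normality gives
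$$\langle n_{k-1},x_k-z\rangle\ge0,\qquad\langle n_k,x_k-z\rangle\ge r_k^2.\tag{2.2}$$

We need the sine bound of [7] in a directional form.

**Lemma 2.2 (Sine bound).** *For $k\ge1$ we have $\sin\theta_k>0$. Let $u_k$ be the normalized component of $n_k$ orthogonal to $n_{k-1}$, and put $\sigma_k:=r_k/\sin\theta_k$. Then $\langle u_k,x_k-z\rangle\ge\sigma_k$ for all $z\in S$. In particular, $\sigma_k\le e_k$.*

*Proof.* The component in question is $n_k+(r_k\cos\theta_k/r_{k-1})\,n_{k-1}$, and its norm is $r_k\sin\theta_k$. By (2.2) and Lemma 2.1, its inner product with $x_k-z$ is at least $r_k^2>0$. $\square$

**Definition 2.3 (Corrected estimate).** Let $k^-$ be the largest index $1\le i<k$ with $r_i\ge2r_k$. The *observed exponent* and the *extrapolated point* are
$$\gamma_k:=\frac{\log(\sigma_{k^-}/\sigma_k)}{\log(r_{k^-}/r_k)},\qquad \hat x_k:=x_k-\frac{\sigma_k}{\gamma_k}\,u_k,$$
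whenever these expressions make sense. Our estimate of $e_k$ is $\sigma_k/\gamma_k$.

These quantities depend only on $x_0,\dots,x_{k+1}$. For the analysis, translate the sets so that $\bar x=0$, and put
$$\rho_k:=|x_k|,\qquad m_k:=\langle x_k,x_{k+1}\rangle .$$
By (2.2),
$$0<\rho_{k+1}^2\le m_k\le\rho_k^2-r_k^2.\tag{2.3}$$
We shall use four scale-invariant ratios:
$$h_k:=\frac{r_k}{\sqrt{m_k}},\qquad G_k:=\frac1{h_k^2},\qquad p_k:=\frac{\langle w_k,x_k\rangle}{r_k^2},\qquad P_k:=\frac{s_k\sqrt{m_k}}{r_k^2}.$$
Note that $P_kh_k=s_k/r_k$.

**Lemma 2.4 (Monotonicity).** *For $k\ge1$ we have $1\le p_k\le P_k$ and*
$$\frac{m_{k-1}}{m_k}=1+p_kh_k^2,\qquad\frac{r_{k-1}^2}{r_k^2}\ge1+P_k^2h_k^2,\tag{2.4}$$
$$G_k-G_{k-1}\ge\frac{p_k^2-p_k}{1+p_k^2h_k^2}\ge0,\tag{2.5}$$
$$\frac{\rho_k^2}{\sigma_k^2}\le m_{k-1}\big(r_k^{-2}-r_{k-1}^{-2}\big)=G_k-G_{k-1}+p_k.\tag{2.6}$$
*In particular, $h_k$ is nonincreasing.*

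*Proof.* By (2.2), Lemma 2.1 and (2.3),
$$r_k^2\le\langle w_k,x_k\rangle\le\langle w_k,x_{k+1}\rangle\le s_k\sqrt{m_k},$$
so $1\le p_k\le P_k$. Next, $m_{k-1}-m_k=\langle w_k,x_k\rangle=p_kr_k^2$. Together with Lemma 2.1 this gives (2.4). Hence $G_{k-1}/G_k\le(1+p_kh_k^2)/(1+p_k^2h_k^2)$, which is (2.5). The equality in (2.6) follows from the same formula for $m_{k-1}-m_k$. The inequality follows from $\rho_k^2\le m_{k-1}$ and $\sin^2\theta_k\le1-r_k^2/r_{k-1}^2$. $\square$

As long as $h_k$ is not small, this monotonicity suffices.

**Proposition 2.5 (Fast steps).** *Let $\varepsilon>0$ be smaller than a suitable absolute constant. All but $\mathcal O(\varepsilon^{-6})$ of the indices with $h_k\ge\varepsilon$ have the following properties. Each of*
$$\frac{\sigma_k}{\rho_k},\qquad\frac{e_k}{\rho_k},\qquad\gamma_k,\qquad\frac{\rho_k^2}{(1+G_k)r_k^2}$$
*equals $1+\mathcal O(\varepsilon)$, and $|\hat x_k|=\mathcal O(\sqrt\varepsilon)\rho_k$. The implied constants are absolute.*

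*Proof.* Let $M:=\lceil3\varepsilon^{-2}\rceil$. If $h_k\ge\varepsilon$ and $k>M$, then (2.4) gives $r_{k-M}^2\ge(1+\varepsilon^2)^Mr_k^2\ge4r_k^2$. Thus $k^-$ exists and $k^-\ge k-M$.

The sum of $G_k-G_{k-M-1}$ over these $k$ is at most $(M+1)\varepsilon^{-2}$. After discarding $\mathcal O(\varepsilon^{-6})$ indices, we may therefore assume that $k>M$ and $G_k-G_{k-M-1}\le\varepsilon^2$.

Let $i\in\{k^-,k\}$. We claim that
$$\sigma_i=(1+\mathcal O(\varepsilon))\rho_i,\qquad\rho_i^2=(1+\mathcal O(\varepsilon))(1+G_k)r_i^2.\tag{2.7}$$
If $G_i\le\varepsilon$, this follows from
$$r_i^2\le\sigma_i^2\le\rho_i^2\le r_i^2+2m_i\le(1+2\varepsilon)r_i^2 .$$
If $G_i>\varepsilon$, then (2.5) gives $p_i^2-p_i\le\varepsilon^2+\varepsilon p_i^2$, so $p_i=1+\mathcal O(\varepsilon)$. The first claim follows from (2.6) and $\sigma_i\le\rho_i$. For the second, write $\rho_i^2=m_i+\langle n_i,x_i\rangle$, and note that $r_i^2\le\langle n_i,x_i\rangle\le p_ir_i^2$ by (2.2).

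By (2.7), $\sigma_{k^-}/\sigma_k=(1+\mathcal O(\varepsilon))\,r_{k^-}/r_k$. Since $r_{k^-}/r_k\ge2$, we get $\gamma_k=1+\mathcal O(\varepsilon)$. Finally, Lemma 2.2 gives $\sigma_k\le e_k\le\rho_k$ and $|x_k-\sigma_ku_k|^2\le\rho_k^2-\sigma_k^2$. The remaining claims follow. $\square$

## 3 Exponents of a semi-algebraic pair

A set has *complexity at most $D$* if it is a Boolean combination of at most $D$ sets $\{f>0\}$, where each $f$ is a real polynomial of degree at most $D$. Translations preserve this property. In this section and the next, $A$ and $B$ have complexity at most $D$. Positive constants $c$ and $C$, and the constants implied by $\mathcal O(\cdot)$, depend only on $D$ and $\dim\mathbf E$. Their values may change from line to line.

We use four standard facts [4, 6].

- A set defined from $A$, $B$ and finitely many real parameters by a fixed first-order formula has bounded complexity, whatever the values of the parameters.
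- Such a family of nonempty sets has a selection whose graph has bounded complexity.
- The domain of a one-variable function of bounded complexity splits into boundedly many points and open intervals, on each of which the function is $C^1$ and monotone.
- A semi-algebraic function of one variable grows at most polynomially at infinity.

Recall that $0\in S$. For $x\in A\setminus B$, put
$$r(x):=\operatorname{dist}(x,B),\qquad\mathcal N(x):=N_A(x)+x-\operatorname{proj}_B(x),$$
where $N_A$ is the normal cone. For $x\in B\setminus A$, exchange the roles of the two sets. Then $r(x_k)=r_k$ and $w_k\in\mathcal N(x_k)$.

Along a $C^1$ curve in $A\setminus B$ or in $B\setminus A$, defined on an open interval, normals are orthogonal to the velocity. Therefore
$$(\log r(x))'=\frac{\langle w,x'\rangle}{r(x)^2}\qquad\text{for every }w\in\mathcal N(x).\tag{3.1}$$
For $L\ge2$, define
$$Z_L:=\big\{(x,w):\ x\in(A\cup B)\setminus S,\ \ w\in\mathcal N(x),\ \ |w||x|\le L\,r(x)^2\big\}.$$

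**Lemma 3.1 (Residuals at one scale).** *For all $\lambda>0$ and $L\ge2$, the set*
$$\{\log r(x):\ (x,w)\in Z_L,\ \lambda\le|x|\le3\lambda\}$$
*is a union of at most $C$ intervals of length at most $C\log L$.*

*Proof.* The corresponding set $R$ of values $r(x)$ has bounded complexity, and so has at most $C$ components. For $\tau\in R$, select a pair $(x(\tau),w(\tau))\in Z_L$ with $\lambda\le|x(\tau)|\le3\lambda$ and $r(x(\tau))=\tau$.

Apart from boundedly many points, $R$ splits into boundedly many intervals on which $x(\cdot)$ is $C^1$, has monotone coordinates, and stays in one of the two sets. These arcs have total length at most $C\lambda$. By (3.1), $1/\tau\le L|x'(\tau)|/\lambda$. Hence $\int_Rd\tau/\tau\le CL$.

Let $H(L)$ be the supremum of $1$ and the ratios $\tau'/\tau$ with $[\tau,\tau']\subset R$. Here the supremum is taken over all $\lambda$ and all pairs of closed convex sets of complexity at most $D$ that contain $0$. Such pairs form finitely many semi-algebraic families, parametrized by the coefficients of the polynomials. Thus $H$ is semi-algebraic. We have shown that $H(L)\le e^{CL}$, so $H$ is finite and locally bounded. Polynomial growth now gives $H(L)\le L^C$ for all $L\ge2$. $\square$

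The next lemma is a uniform counterpart of the finiteness of characteristic exponents in [9].

**Lemma 3.2 (Finitely many power laws).** *There is a finite set $\Gamma\subset\mathbf Q$, depending only on $D$ and $\dim\mathbf E$, with the following property. For each $L\ge2$ there are*

- *at most $C_L$ affine functions on $\mathbf R$ with slopes in $\Gamma$, called lines,*
- *a set $X\subset\mathbf R$ that is a union of at most $C_L$ intervals of length one,*
- *a function $\omega\ge0$, constant on each $[j,j+1)$ with $j\in\mathbf Z$, and with $\int\omega\le C_L$,*

*such that, whenever $(x,w)\in Z_L$ and $t:=\log|x|\notin X$, some line $\ell$, of slope $q$, satisfies*
$$|\log r(x)-\ell(t)|\le C_L,\qquad\Big|\frac{\langle w,x\rangle}{r(x)^2}-q\Big|\le\omega(t).\tag{3.2}$$
*The constant $C_L$ depends only on $L$, $D$ and $\dim\mathbf E$.*

*Proof.* The plane set $Y:=\{(|x|,r(x)):(x,w)\in Z_L\}$ has complexity bounded independently of $L$. Its boundary therefore lies in the zero set of a nonzero polynomial $\sum c_{ij}\lambda^ir^j$ of degree at most $C$. By Lemma 3.1, for each $(\lambda,r)\in Y$ there is a boundary point $(\lambda,\tilde r)$ with $\tilde r>0$ and $|\log(r/\tilde r)|\le C\log L$.

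We now use the usual Newton polygon argument. At a zero of the polynomial, the largest monomial in absolute value is at most $C$ times some other monomial. Hence, for two distinct exponent pairs with nonzero coefficients,
$$\big|\log|c_{ij}/c_{i'j'}|+(i-i')\log\lambda+(j-j')\log\tilde r\big|\le C.$$
If $j=j'$, this confines $t=\log\lambda$ to an interval of bounded length, which we include in $X$. Otherwise $\log r$ is within $K:=C\log L$ of an affine function of $t$ with slope $(i'-i)/(j-j')$. These functions are our lines. Their slopes lie in a finite set $\Gamma$ determined by the degree bound.

Enlarge $X$ so that, outside it, lines of different slopes are more than $2K$ apart. Since $\Gamma$ is finite, at most $C_L$ unit intervals suffice. For $(x,w)\in Z_L$ with $\log|x|\notin X$, all lines within $K$ of $\log r(x)$ now have the same slope $q(x)$. Let
$$\omega_0(t):=\sup\Big\{\Big|\frac{\langle w,x\rangle}{r(x)^2}-q(x)\Big|:\ (x,w)\in Z_L,\ |x|=e^t\Big\},$$
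with $\omega_0(t):=0$ if $t\in X$ or there is no such pair. This function is at most $C_L$, and as a function of $\lambda=e^t$ it has complexity at most $C_L$. So its total variation is at most $C_L$.

To bound its integral, select, wherever $\omega_0>0$, a pair $(x(\lambda),w(\lambda))$ attaining at least half of the supremum. Write $x=\lambda v$ with $|v|=1$. Apart from finitely many points, the domain splits into at most $C_L$ intervals on which:

- $x$ is $C^1$ and stays in one of the two sets;
- $\log r(x)$ stays within $K$ of one line, of slope $q$;
- $r(x)/\lambda^q$ and the coordinates of $v$ are monotone.

On each interval $dx/dt=x+\lambda\,dv/dt$, so (3.1) gives
$$\tfrac12\,\omega_0(t)\le\Big|\frac{d}{dt}\big(\log r(x)-qt\big)\Big|+L\Big|\frac{dv}{dt}\Big| .$$
The integral of the right side over the interval is at most $2K+CL$. Thus $\int\omega_0\le C_L$.

Finally, on each $[j,j+1)$ let $\omega$ be the supremum of $\omega_0$ there. Then $\int\omega$ is at most $\int\omega_0$ plus the total variation of $\omega_0$. $\square$

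## 4 Accuracy of the corrected estimate

We may assume that $1\in\Gamma$. Put $Q:=\max_{q\in\Gamma}|q|$ and $h_*:=1/(50Q)$. Until Theorem 4.4, suppose that $h_k\le h_*$ for some $k$, and let $k_0$ be the first such index. Write
$$t_k:=\log\rho_k,\qquad\Delta_k:=\log\frac{m_{k-1}}{m_k}=\log(1+p_kh_k^2).$$
The sequence $t_k$ decreases strictly to $-\infty$. Since $\rho_{k+1}\ge\rho_k-r_k\ge(1-h_k)\rho_k$, inequality (2.3) gives, for $k\ge k_0$,
$$t_k-t_{k+1}\le2h_k,\qquad|t_k-\tfrac12\log m_k|\le2h_k,\qquad\Delta_{k+1}\le8h_k.\tag{4.1}$$
In particular, $(x_k,w_k)\in Z_{2P_k}$ for $k>k_0$.

**Lemma 4.1 (Regular indices occur at every scale).** *There is a constant $L_0\ge2Q+2$, depending only on $D$ and $\dim\mathbf E$, such that every interval $[t,t+1]\subset(-\infty,t_{k_0})$ contains some $t_k$ with $P_k\le L_0$.*

*Proof.* Put $\lambda:=e^t$, and let $k_1,\dots,k_2$ be the indices with $t_k\in[t,t+1]$. They exist by (4.1). Since $s_k\ge\rho_{k-1}-\rho_{k+1}$,
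$$\sum_{k=k_1}^{k_2}s_k\ge\rho_{k_1-1}-\rho_{k_2+1}\ge\lambda.\tag{4.2}$$
If $s_k>r_k$, then Lemma 2.1 gives $s_k\le r_{k-1}$ and $r_k\le r_{k-1}/\sqrt2$. Such indices contribute at most $4r_{k_1-1}\le4h_*\rho_{k_1-1}\le\lambda/2$ to the sum.

Next consider the indices with $s_k\le r_k$ and $L/2<P_k\le L$. For these, $\log r_{k-1}-\log r_k\ge s_k^2/(4r_k^2)$. So the intervals
$$\big[\log r_k,\ \log r_k+s_k^2/(4r_k^2)\big]$$
do not overlap. They lie within distance one of the set in Lemma 3.1, with $2L$ in place of $L$. Hence $\sum s_k^2/r_k^2\le C\log L$. Since $s_k=(s_k^2/r_k^2)\sqrt{m_k}/P_k$, these indices contribute at most $C\lambda(\log L)/L$.

Sum over $L=2L_0,4L_0,\dots$. For large $L_0$, the indices with $P_k>L_0$ contribute less than $\lambda$ in total. By (4.2), there is another index. $\square$

Call $k>k_0$ *regular* if $P_k\le L_0$. Fix the lines, the set $X$ and the function $\omega$ given by Lemma 3.2 with $L=2L_0$. We next show that a run can change its power law only a bounded number of times.

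**Lemma 4.2 (Phases).** *There are at most $C$ integer intervals $[a,b]$, with $k_0<a\le b\le\infty$, called phases, that have the following properties.*

1. *The half-line $(-\infty,t_{k_0}]$ is covered by the ranges $[t_b,t_a]$ of the phases and at most $C$ intervals of length one. Here $t_\infty:=-\infty$.*
2. *Each phase has an exponent $q\in\Gamma$ such that $|p_k-q|\le\omega(t_k)$ at its regular indices.*
3. *On each phase put $V_k:=\log r_k^2-q\log m_k$. There are numbers $F_k$, for $a<k\le b$, with*
$$\sum F_k\le C,\qquad|V_{k-1}-V_k|\le F_k,\qquad c\,\Delta_k\min\{1,|P_k-q|\}\le F_k .$$

*Proof.* Assign to each regular $k$ with $t_k\notin X$ a line $\ell_k$, of slope $q_k$, satisfying (3.2). Put
$$\beta_k:=C\,(h_{k-1}^2-h_k^2)+C\,\omega(t_k)\Delta_k\ \ge0,$$
with $C$ sufficiently large. By (4.1), the $\Delta_k$ with $k>k_0$ and $t_k$ in a given unit interval have bounded sum. Hence $\sum_{k>k_0}\beta_k\le C$.

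*Step 1: a descent inequality.* Fix $q\in\Gamma$ and define $V_k$ using this $q$. Suppose that $k>k_0$, that $t_k\notin X$, and that $q_k=q$ if $k$ is regular. We claim that
$$V_{k-1}-V_k+\beta_k\ge c\,\Delta_k\min\{1,|P_k-q|\}.\tag{4.3}$$
Drop the subscript $k$ from $p$, $P$, $h$ and $\Delta$. By (2.4),
$$V_{k-1}-V_k\ge\log(1+P^2h^2)-q\Delta.\tag{4.4}$$

Suppose $k$ is not regular. If $Ph\le1$, then $\log(1+P^2h^2)\ge P^2h^2/2\ge(Q+1)\Delta$, because $\Delta\le Ph^2$. If $Ph>1$, then $\log(1+P^2h^2)\ge\log2\ge(Q+1)\Delta$, because $\Delta\le8h_*$. In both cases (4.3) follows.

Suppose $k$ is regular, so that $1\le p\le P\le L_0$. The right side of (4.4) equals
$$\log\frac{1+P^2h^2}{1+p^2h^2}+\big[\log(1+p^2h^2)-p\log(1+ph^2)\big]+(p-q)\Delta .$$
The first term is at least $c(P-p)\Delta$, and the last is at least $-\omega(t_k)\Delta$. For the middle term, differentiation shows that
$$\log(1+p\tau)-p\log(1+\tau)\ge-\tfrac12p(p-1)\tau^2\qquad(\tau\ge0).$$
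So the middle term is at least $-C(p-1)h^4$. By (2.5),
$$(p-1)h^4\le C(G_k-G_{k-1})h^4\le C(h_{k-1}^2-h_k^2).$$
Since $|P-q|\le P-p+\omega(t_k)$, this proves (4.3).

*Step 2: the slope changes rarely.* Let $k<k'$ be regular indices with $[t_{k'},t_k]\cap X=\emptyset$. Suppose that every regular index in $[k,k')$ has slope $q$. Sum (4.3) over the indices strictly between $k$ and $k'$, and use $V_{k'}-V_{k'-1}\le Q\Delta_{k'}$. This gives $V_{k'}\le V_k+C$. By (3.2) and (4.1), there is a constant $C_1$ such that
$$\ell_{k'}(t_{k'})\le\ell_k(t_{k'})+C_1.\tag{4.5}$$

Enlarge $X$ by at most $C$ unit intervals so that, outside it, lines of different slopes are more than $C_1$ apart. Fix a component $I$ of $\mathbf R\setminus X$. Divide the regular indices with $t_k\in I$, in their natural order, into maximal groups of constant slope.

Let $k$ and $k'$ be the first members of two successive groups. By (4.5), $\ell_{k'}<\ell_k$ at $t_{k'}$, and hence on all of $I$. The lines of the first members are therefore distinct. So there are at most $C$ groups.

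*Step 3: the phases.* For each group and each line occurring in it, take the integer interval from the first to the last member of the group assigned to that line. Take $b=\infty$ if there is no last member. These intervals are the phases, and property 2 holds by construction.

Put $F_k:=V_{k-1}-V_k+2\beta_k$. The two lower bounds on $F_k$ follow from (4.3). The values of $V$ at two indices assigned to the same line differ by at most $C$. Telescoping therefore gives $\sum F_k\le C$, also when $b=\infty$.

The part of $(-\infty,t_{k_0}]$ outside $X$ and the ranges consists of at most $C$ intervals. None contains $t_k$ for a regular $k$, so each has length at most one by Lemma 4.1. This proves property 1. $\square$

Lemma 4.2 controls $P_k$ only on average. The monotonicity of $s_k$ turns this into control at individual indices.

Let $\varepsilon>0$ be sufficiently small in terms of $D$ and $\dim\mathbf E$, and put $T:=3+\log(1/\varepsilon)$. Call $k$ *good* for a phase if $[t_k-T,t_k+T]$ lies in the interior of its range, and the block $K:=\{i:|t_i-t_k|\le T\}$ satisfies
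$$h_i<\varepsilon\ \text{ and }\ \omega(t_i)\le\varepsilon\quad(i\in K),\qquad\sum_{i\in K}F_i\le\varepsilon^2.\tag{4.6}$$

**Proposition 4.3 (Slow steps).** *If $k$ is good for a phase with exponent $q$, then $q\ge1$, and each of*
$$\frac{P_k}{q},\qquad\frac{p_k}{q},\qquad\frac{q\sigma_k}{\rho_k},\qquad q\gamma_k$$
*equals $1+\mathcal O(\varepsilon)$. Moreover,*
$$|\hat x_k|=\mathcal O(\sqrt\varepsilon)\,\rho_k,\qquad e_k=(1+\mathcal O(T\sqrt\varepsilon))\,\rho_k .$$

*Proof.* On $K$ the quantity $V_i$ varies by at most $\varepsilon^2$. By (4.1), there is $\kappa>0$ such that
$$r_i=(1+\mathcal O(\varepsilon))\,\kappa\rho_i^q,\qquad P_i=(1+\mathcal O(\varepsilon))\,\kappa^{-2}s_i\rho_i^{1-2q}\qquad(i\in K).\tag{4.7}$$

*The ratios $P_i$ and $p_i$.* Consider an interval of length $C_2\varepsilon$ within distance $T-\frac12$ of $t_k$. By (2.3) and (4.1), the sum of $\Delta_j$ over the $t_j$ in this interval is at least $(2C_2-8)\varepsilon$. If $C_2$ is a large enough constant, then (4.6) and Lemma 4.2 force $|P_j-q|\le\varepsilon$ for one of these $j$.

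Thus each $i$ with $|t_i-t_k|\le T-1$ lies between two indices $j_-\le i\le j_+$ with $|P_{j_\pm}-q|\le\varepsilon$ and $|t_{j_\pm}-t_i|=\mathcal O(\varepsilon)$. Since $s_{j_-}\ge s_i\ge s_{j_+}$, formula (4.7) gives
$$P_i=q+\mathcal O(\varepsilon).$$
In particular $i$ is regular, so also $p_i=q+\mathcal O(\varepsilon)$. As $P_i\ge1$ and $\Gamma$ is finite, we have $q\ge1$.

*The sine bound.* For the rest of the proof, let $|t_i-t_k|\le T-2$. Then $s_i/r_i$ and $s_{i-1}/r_{i-1}$ are $\mathcal O(\varepsilon)$, and $r_i\le r_{i-1}\le r_i+s_i$. The pairs $(n_i,n_{i-1})$ and $(n_i,w_i)$ have the same Gram determinant. By Lemma 2.1,
$$r_{i-1}^2r_i^2\sin^2\theta_i=r_i^2s_i^2-\langle n_i,w_i\rangle^2=(1+\mathcal O(\varepsilon^2))\,r_i^2s_i^2 .$$
Consequently
$$\sigma_i=(1+\mathcal O(\varepsilon))\frac{r_i^2}{s_i}=(1+\mathcal O(\varepsilon))\frac{\rho_i}{q}.\tag{4.8}$$
By (4.7) and $q\ge1$, the index $k^-$ exists and satisfies $t_{k^-}-t_k\le1$. Applying (4.7) and (4.8) at $k^-$ and at $k$ gives $q\gamma_k=1+\mathcal O(\varepsilon)$.

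*The direction.* Put $v_i:=x_i/\rho_i$. We have
$$\Big\langle\frac{w_i}{s_i},v_i\Big\rangle=\frac{p_i\sqrt{m_i}}{P_i\,\rho_i}=1+\mathcal O(\varepsilon),\qquad\Big\langle\frac{w_i}{s_i},u_i\Big\rangle=\frac{r_i^2}{s_i\sigma_i}=1+\mathcal O(\varepsilon).$$
So the unit vectors $u_i$, $v_i$ and $w_i/s_i$ agree up to $\mathcal O(\sqrt\varepsilon)$. Since $\sigma_k/\gamma_k=(1+\mathcal O(\varepsilon))\rho_k$, the bound on $\hat x_k$ follows.

*The distance to $S$.* Since $|v_i-v_{i+1}|=\mathcal O(\varepsilon)$,
$$x_{i-1}=x_{i+1}+w_i=(\rho_{i+1}+s_i)v_{i+1}+\mathcal O(\sqrt\varepsilon\,s_i).$$
Also $s_i/\rho_i\le P_ih_i^2=\mathcal O(\Delta_i)$. Hence $|v_{i-1}-v_{i+1}|=\mathcal O(\sqrt\varepsilon\,\Delta_i)$.

Choose $l>k$, of the same parity as $k$, with $T-3\le t_k-t_l\le T-2$. Then $\rho_l\le\varepsilon\rho_k$. Summing the last estimate gives $|v_k-w_l/s_l|=\mathcal O(T\sqrt\varepsilon)$.

Let $z:=\operatorname{proj}_S(x_k)$, so that $|z|\le\rho_k$. By (2.2), $\langle w_l,z\rangle\le\langle w_l,x_l\rangle\le s_l\rho_l$. Therefore $\langle v_k,z\rangle\le CT\sqrt\varepsilon\,\rho_k$, and
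$$\rho_k^2\ge e_k^2\ge\rho_k^2-2\rho_k\langle v_k,z\rangle\ge(1-CT\sqrt\varepsilon)\rho_k^2.\qquad\square$$

We can now combine the fast and slow parts of a run. The *level* of an index $k$ is the integer $\lfloor\log_2e_k\rfloor$.

**Theorem 4.4 (Uniform estimation of the forward error).** *For each $D$ and $\dim\mathbf E$, there are a constant $C$ and a finite set $\Gamma_+\subset\mathbf Q\cap[1,\infty)$ with the following property. Let $A,B\subset\mathbf E$ be intersecting closed convex sets of complexity at most $D$. Let $(x_k)$ be a run with limit $\bar x$, and let $0<\delta<1$.*

*Then there are at most $C\delta^{-18}$ exceptional levels such that, for every index $k\ge1$ at any other level, $\gamma_k$ is defined and positive, and*
$$\Big|\frac{\sigma_k}{\gamma_k}-e_k\Big|\le\delta e_k,\qquad|\hat x_k-\bar x|\le\delta e_k.$$
*Moreover, for each such $k$ there is $q\in\Gamma_+$ with*
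$$|q\sigma_k-e_k|\le\delta e_k,\qquad|q\gamma_k-1|\le\delta .$$

*Proof.* Put $\Gamma_+:=\Gamma\cap[1,\infty)$ and $\varepsilon:=c\delta^3$, with $c$ small. Then $\varepsilon<h_*$ and $T\sqrt\varepsilon=\mathcal O(\varepsilon^{1/3})$.

By Proposition 2.5, the conclusions hold with $q=1$ at all but $\mathcal O(\varepsilon^{-6})$ of the indices with $h_k\ge\varepsilon$. By Proposition 4.3, they hold at every good index.

Suppose that $h_k<\varepsilon$ and that $k$ is good for no phase. Then one of the following occurs.

1. The point $t_k$ is outside all ranges, or within $T$ of an endpoint of a range.
2. The point $t_k$ is within $T$ of $t_{k_1}$, where $k_1$ is the first index with $h_{k_1}<\varepsilon$.
3. The point $t_k$ is within $T$ of one of the at most $C/\varepsilon$ unit intervals on which $\omega>\varepsilon$.
4. The block of $k$ lies in a phase, and $\sum_{i\in K}F_i>\varepsilon^2$.

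The points $t_k$ in the first three cases are covered by $\mathcal O(T/\varepsilon)$ unit intervals. In the fourth case, points more than $2T$ apart have disjoint blocks, and a phase contains at most $C/\varepsilon^2$ disjoint blocks of this kind. So these points are covered by $\mathcal O(T/\varepsilon^2)$ unit intervals.

By (2.1), each unit interval accounts for at most four levels. The number of exceptional levels is therefore $\mathcal O(\varepsilon^{-6})=\mathcal O(\delta^{-18})$. $\square$

We have not tried to optimize the power of $\delta$. On a fixed run the exceptions eventually stop, and the exponent can be read from a single angle.

**Corollary 4.5 (Asymptotic exactness).** *For every run between intersecting, closed, convex, semi-algebraic sets, there is a rational $q\ge1$ such that*
$$\frac{e_k}{\sigma_k}\to q,\qquad\gamma_k\to\frac1q,\qquad\frac1{k\sin^2\theta_k}\to1-\frac1q,$$
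*and $r_k/e_k^q$ has a finite positive limit. Moreover,*
$$e_k\sim\frac{k\,r_k\sin\theta_k}{k\sin^2\theta_k-1},\qquad|\hat x_k-\bar x|=o(e_k).$$

*Proof.* Suppose $G_k$ is bounded. Proposition 2.5, with $\varepsilon$ arbitrarily small, gives the claims with $q=1$. In this case $\sin\theta_k=r_k/\sigma_k$ has a positive limit.

Otherwise $h_k\to0$, and by Lemma 4.2 some phase is infinite. Let $q$ be its exponent. For each $\varepsilon$, all large $k$ are good for this phase. Proposition 4.3 gives the first two limits and the claim on $\hat x_k$. It also gives $e_k\sim\rho_k$ and $p_k,P_k\to q$. The sequence $V_k$ converges, and hence $r_k/e_k^q$ has a finite positive limit.

The ratios $r_{k-1}/r_k$ and $m_{k-1}/m_k$ tend to one. By the equality in (2.6) and Lemma 2.1, the quantity $G_k-G_{k-1}+p_k$ lies between $(1+o(1))P_k^2$ and $(1+o(1))P_{k-1}^2$. Hence $G_k/k\to q^2-q$. Since $\sin^2\theta_k=r_k^2/\sigma_k^2\sim q^2/G_k$, the third limit follows. The formula for $e_k$ combines the first and third limits. $\square$

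## 5 Testing Sturm's error bounds

Equip the symmetric matrices with the trace inner product. The complexities of $\mathcal V$ and $\mathcal S^n_+$ are bounded in terms of $n$ alone. Sturm's theorem [14] states that, for a feasible problem of singularity degree $d$ and a bounded set $U$, there is $\kappa>0$ with
$$\operatorname{dist}(X,\mathcal V\cap\mathcal S^n_+)\le\kappa\big(\operatorname{dist}(X,\mathcal V)+\operatorname{dist}(X,\mathcal S^n_+)\big)^{2^{-d}}\qquad(X\in U).$$

**Theorem 5.1 (Forward error for SDP).** *Suppose that $\mathcal V\cap\mathcal S^n_+$ is nonempty and has singularity degree $d$. Then Theorem 4.4 holds with $C$ and $\Gamma_+$ depending only on $n$. On every run, the number $q$ of Corollary 4.5 satisfies $q\le2^d$, and so*
$$\frac{r_k}{\sin\theta_k}\ \le\ e_k\ \le\ (2^d+o(1))\,\frac{r_k}{\sin\theta_k}.$$
*The ratio $r_k^{1-2^{-d}}/\sin\theta_k$ converges. Its limit is positive exactly when Sturm's exponent is attained on the run, that is, when $\inf_ke_k/r_k^{2^{-d}}>0$.*

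*Proof.* By Corollary 4.5, both $e_k$ and $\sigma_k$ are asymptotic to positive multiples of $r_k^{1/q}$. Sturm's theorem then gives $1/q\ge2^{-d}$. The ratio in the statement equals $\sigma_k/r_k^{2^{-d}}$. It therefore converges, and both conditions are equivalent to $q=2^d$. $\square$

This ratio, for $d=1$, is the one examined numerically in [7, Section 4]. Thus its limit correctly decides whether Sturm's exponent is attained on the given run. The factor $2^d$ is sharp for $d=2$. Indeed, for $q>1$ Corollary 4.5 shows that $e_k$ has order $k^{-1/(2q-2)}$, and [11] exhibits runs with $d=2$ whose error has exact order $k^{-1/6}$.

The residual $r_k$ tends to zero on weakly infeasible problems as well as on feasible ones. The angles distinguish the two.

**Corollary 5.2 (Feasibility criterion).** *Consider any run between nonempty, closed, convex, semi-algebraic sets $A$ and $B$. Then $A\cap B\neq\emptyset$ if and only if $\liminf k\sin^2\theta_k>1$.*

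*Proof.* Necessity follows from Corollary 4.5. Conversely, suppose that the lower limit exceeds $1+\eta$ for some $\eta>0$. Lemma 2.1, which does not require feasibility, gives
$$r_k^2\le r_0^2\prod_{i=1}^k(1-\sin^2\theta_i),\qquad\sum_{K<k\le2K}s_k\le\sqrt K\,r_K .$$
The first inequality shows that $k^{1+\eta}r_k^2$ is bounded. The second then gives $\sum s_k<\infty$. So the even iterates converge to a point of $A$ at distance zero from $B$. $\square$

We finish with two limitations. First, exceptional levels are unavoidable for every estimate computed from the iterates, and their number must be allowed to grow with the complexity.

**Proposition 5.3 (Exceptional levels are necessary).** *Let $\Phi$ assign a real number to each finite sequence in $\mathbf R^2$. Let $K>1$, let $M\ge1$ be an integer, and let $A$ be the horizontal axis. There are a polyhedron $B$ that meets $A$ and has at most $M+1$ sides, and a run, such that*
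$$\Phi(x_0,\dots,x_{k+1})\notin[e_k/K,\ Ke_k]$$
*at $M$ different levels.*

*Proof.* We take $B$ to be the epigraph of a maximum $\varphi$ of affine functions with positive slopes. Begin with $\varphi(\xi)=\xi$ and $x_0=(1,0)$. If $\zeta$ is the zero of $\varphi$, then $S=(-\infty,\zeta]\times\{0\}$. The iterates stay to the right of $\zeta$ and converge to $(\zeta,0)$, and the odd iterates have positive height.

Choose an even $k$ for which $e:=e_k$ is as small as desired. If $\Phi(x_0,\dots,x_{k+1})\notin[e/(2K),2Ke]$, leave $B$ unchanged. Otherwise replace $\varphi$ by
$$\max\{\varphi(\xi),\ \alpha(\xi-\zeta+4K^2e)\},$$
where $\alpha>0$ is so small that $x_1,x_3,\dots,x_{k+1}$ remain in $B$. The points $x_0,\dots,x_{k+1}$ do not change, while $e_k$ becomes $(1+4K^2)e$. In either case, the value of $\Phi$ now lies outside $[e_k/(2K),2Ke_k]$.

Perform this step $M$ times. Take each new $e$ so small that the previously recorded errors change by a total factor less than two, and the final errors lie at different levels. $\square$

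Second, semi-algebraicity cannot be dropped from Theorem 4.4.

**Example 5.4 (Infinitely flat contact).** Let $\varphi(\xi)=0$ for $\xi\le0$, let $\varphi(\xi)=e^{-1/\xi}$ for $0<\xi\le\frac12$, and continue $\varphi$ along its tangent line for $\xi>\frac12$. Let $B$ be the epigraph of this convex function, let $A$ be the horizontal axis, and start at $(1,0)$.

For even $k\ge2$, write $x_{k+1}=(\xi,\varphi(\xi))$. Then
$$e_k=\xi+\varphi(\xi)\varphi'(\xi)\sim\xi,\qquad\sigma_k=\frac{\varphi(\xi)}{\varphi'(\xi)}\big(1+\varphi'(\xi)^2\big)\sim\xi^2 .$$
Hence $\sigma_k/e_k\to0$ along the even indices, and the sine bound does not have the order of the forward error.
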